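# Minimax excess sample size in sequential estimation for covariate-adjusted response-adaptive designs with two nearly equal logistic treatments

Claude

*Autonomous unpublished manuscript*

Running headline: Excess sample size for CARA designs

## Abstract

A covariate-adjusted response-adaptive (CARA) design can learn which subjects are most informative about which treatment. Chang and Park (2011) showed that a stopping rule for a prescribed precision is first-order efficient under such designs. We determine how far this can be improved when the treatments may be equal. We consider two-treatment logistic models with one treatment parameter, bounded covariates of known distribution and a nondegenerate design problem, on a small ball around a point of equality. Over all allocation rules, stopping rules and intervals of length $2\delta$ with guaranteed coverage, we minimize the largest excess of the expected sample size over that of the locally optimal design. For the treatment parameter, this minimax excess is $(C^*+o(1))\log^2(1/\delta)$, with an explicit $C^*>0$ that is free of the confidence level. For a linear combination of the parameters common to both treatments, it is of exact order $1/\delta$. The difference and the sum of two slopes exhibit these two orders, although they have the same optimal design and the same first-order sample size.

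## 1. Introduction

A trial that aims at a prescribed precision should enrol no more subjects than that precision requires. In a logistic model, the required number depends on the unknown parameters, and so does the best way to divide the subjects between the treatments. The CARA designs of Zhang et al. (2007) allow the allocation to be learned during the trial. Chang and Park (2011) combined these designs with a stopping rule of the type of Chow and Robbins (1965). For a given allocation function, they showed that the ratio of the expected sample size to the ideal one tends to 1. They also remarked that the choice of contrast should appear in a second-order term, which their theorems do not describe.

For the mean of one normal population, Simons (1968) showed that not knowing the variance costs a bounded number of observations. Woodroofe (1977, 1986) developed second-order expansions and Bayesian optimality arguments for interval estimation. For adaptive designs, Armstrong (2022) gives first-order efficiency bounds. Li, Simchi-Levi and Zhao (2024) and Li and Simchi-Levi (2026) bound the rate at which the mean squared error can approach that of Neyman allocation. In sequential testing, Peng and Cheng (2026) find unusual orders of excess sample size when the optimal allocation is not unique. To our knowledge, the minimax excess for a fixed-width interval has not been determined at a point where optimal designs tie.

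Such a tie occurs when the two treatments are equal. Arbitrarily close to equality, the best design sends certain covariate values to one treatment and the rest to the other. These assignments are exchanged when the treatment effect changes sign, so the trial must learn a sign that may be very hard to detect.

In this paper we find the worst-case price of learning that sign. We work near a point of equality in logistic models with one treatment parameter, under a nondegeneracy condition. The price is of order $1/\delta$ when a parameter common to both treatments is estimated. When the treatment effect itself is estimated, the price falls to order $\log^2(1/\delta)$, and we obtain the exact constant. The lower bounds hold for every sequential procedure with the required coverage. The matching procedures have coverage at least $1-\alpha$ throughout the neighbourhood for all small $\delta$.

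Two earlier ideas are used. The cost of learning a sign is that of the symmetric two-armed bandit (Vogel, 1960). The link between second-order minimaxity, small shrinkage and an eigenvalue problem is due to Levit (1980) and Bickel (1981).

Section 2 states the results. Section 3 describes the optimal procedure and gives examples, and Section 4 is a discussion. All proofs are in the Appendix.

## 2. Sequential Estimation of Treatment Effect

Let $\xi_1,\xi_2,\ldots$ be independent covariates with a common, known distribution. Subject $i$ receives treatment $A_i\in\{1,-1\}$ and has a binary response with

$$
P(Y_i=1\mid \text{past},\xi_i,A_i)=\mu(\theta'z_i),\qquad z_i=\big(A_iv(\xi_i),\,u(\xi_i)'\big)',\qquad \theta=(\gamma,\beta')'. \tag{1}
$$

Here $\mu$ is the logistic function, and $v\in\mathbb R$ and $u\in\mathbb R^p$ are bounded. We assume that $Ev^2>0$ and that $Euu'$ is nonsingular. The treatments are equal when $\gamma=0$. Write $w=\mu(1-\mu)$, and let $\dot w$ be its derivative.

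The target is $H'\theta$. In **Case I**, $H=(1,0')'$, so the target is $\gamma$. In **Case II**, $H=(0,h')'$ with $h\ne0$, so the target is $h'\beta$.

A *procedure* chooses $A_i$ from the past, $\xi_i$ and external randomization. It decides whether to stop before seeing the next covariate. At its stopping time $\tau$, it reports an interval of length $2\delta$. It is *valid* on $\Theta$ if the interval covers $H'\theta$ with probability at least $1-\alpha$ for every $\theta\in\Theta$.

For an allocation function $\pi(\xi)=P(A=1\mid\xi)$, define

$$
M(\pi,\theta)=E_\pi[w(\theta'z)zz'],\qquad I(\pi,\theta)=\min_{H'q=1}q'M(\pi,\theta)q,\qquad I^*(\theta)=\sup_\pi I(\pi,\theta). \tag{2}
$$

When $M$ is nonsingular, $1/I=H'M^{-1}H$ is the asymptotic variance of the estimated target. Put

$$
C_\alpha=\Phi^{-1}(1-\alpha/2),\qquad T=C_\alpha^2/\delta^2,\qquad n_\delta(\theta)=T/I^*(\theta),\qquad \ell=\log(1/\delta).
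$$

Thus $n_\delta(\theta)$ is the infimum, over allocation functions, of the optimal sample size of Chang and Park. The *minimax excess* is

$$
R_\delta(\Theta)=\inf_{\text{valid procedures}}\ \sup_{\theta\in\Theta}\{E_\theta\tau-n_\delta(\theta)\}.
$$

The design problem near $\gamma=0$ reduces to a least absolute deviation problem. In the following definitions, $w$ and $\dot w$ are evaluated at $\beta'u$. In Case I let $y=v$ and $g=u$. In Case II let $y=q_1'u$ and $g=v$, where $q_1$ minimizes $Ew(q_1'u)^2$ subject to $h'q_1=1$. Define

$$
I_0(\beta)=Ewy^2,\qquad d_{\beta,b}=\dot wvy^2+2wy\,b'g,\qquad D(\beta)=\min_bE|d_{\beta,b}|,\qquad \kappa(\beta)=\frac{D(\beta)}{I_0(\beta)}.
$$

Fix $\theta_0=(0,\beta_0')'$. We suppose that, for a minimizer $b_0$, the function $d=d_{\beta_0,b_0}$ satisfies one of the following conditions.

**(C1)** The covariate has finite support. The function $d$ vanishes at exactly $\dim g$ support points, and the vectors $yg$ at these points are linearly independent. There is a function $a$ with $E[awyg]=0$ such that $|a|<1$ at these points and $a=\operatorname{sign}d$ elsewhere.

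**(C2)** The covariate has a smooth positive density on a compact interval, and $u,v$ are smooth. The zeros of $d$ are finite in number, simple and interior. The vectors $yg$ at these zeros span $\mathbb R^{\dim g}$.

Under (C2) put $a=\operatorname{sign}d$. The optimality of $b_0$ then gives $E[awyg]=0$. Examples satisfying each condition are given in Section 3.2.

**Theorem 1.** *In Case I, suppose that $D(\beta_0)>0$ and that (C1) or (C2) holds. For every sufficiently small closed ball $\Theta$ centred at $\theta_0$, and every $\alpha\in(0,1)$,*

$$
\lim_{\delta\to0}\frac{R_\delta(\Theta)}{\log^2(1/\delta)}=C^*:=\max_{(0,\beta')'\in\Theta}\frac{D(\beta)^2}{4I_0(\beta)^3}.
$$

The constant has the following informal explanation. A subject allocated according to the wrong sign of $\gamma$ loses about $2D|\gamma|$ units of information. At step $i$ this happens with probability about $\Phi(-|\gamma|\sqrt{iI_0})$. The total loss is therefore about $\kappa/|\gamma|$ when $|\gamma|\gg\delta$.

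Now add $B(\hat\gamma)/T$ to the estimate. To second order, this changes the information needed for coverage by $2\dot B+B^2$. The choice $B(\gamma)=-(\kappa/2)\operatorname{arsinh}(\gamma/\delta)$ cancels the loss through its slope. What remains is $B^2\approx\kappa^2\ell^2/4$, and Theorem 1 shows that no procedure does better in the worst case. The same squared logarithm occurs in the ground state of a truncated one-dimensional Coulomb potential (Loudon, 1959).

**Remark 1.** The order $\ell^2$ is caused by equality of the treatments. On a closed subset of $\Theta$ that avoids $\gamma=0$, the proof gives excess $O(\ell)$.

### 2.1 Parameters common to both treatments

For a common parameter, the least favourable direction runs along the set $\gamma=0$ instead of crossing it. No shift of the estimate can then remove the loss.

**Theorem 2.** *In Case II, suppose that $D(\beta_0)>0$ and that (C1) or (C2) holds. For every sufficiently small closed ball $\Theta$ centred at $\theta_0$, and every $\alpha\in(0,1)$,*

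$$
0<\liminf_{\delta\to0}\delta R_\delta(\Theta)\le\limsup_{\delta\to0}\delta R_\delta(\Theta)<\infty .
$$

**Remark 2.** Both lower bounds hold for any parameter set containing $\Theta$. They also hold if the coverage may fall short of $1-\alpha$, uniformly, by $o(\delta^2\ell^2)$ in Theorem 1 or by $o(\delta)$ in Theorem 2.

## 3. Procedure and Examples

### 3.1 Treatment Allocation and Stopping Rule

Lemma 1 of the Appendix constructs an optimal allocation function $\pi(\theta)$ on a closed ball $\Theta_1$ centred at $\theta_0$. Let $\Theta$ be a strictly smaller concentric ball, and put $V(\theta)=M(\pi(\theta),\theta)^{-1}$. Fix a small $\varepsilon>0$ and a large $K$.

The first stage uses batches. Let $m_0=0$, $m_1=1$, and $m_j=\lceil(1+\varepsilon)m_{j-1}\rceil$ for $j\ge2$. Batch $j$ has $k_j=m_j-m_{j-1}$ subjects, allocated by $\pi_j=\pi(\vartheta_{j-1})$, where $\vartheta_0=\theta_0$. Let $\hat\theta_j$ maximize the likelihood of this batch alone over $\Theta_1$. Apply the usual bias correction (Cordeiro and McCullagh, 1991),

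$$
\tilde\theta_j=\hat\theta_j+\frac1{2k_j}M^{-1}E_{\pi_j}\big[\dot w(\hat\theta_j'z)(z'M^{-1}z)z\big],\qquad M=M(\pi_j,\hat\theta_j).
$$

Put $\bar\theta_j=m_j^{-1}\sum_{i\le j}k_i\tilde\theta_i$, and let $\vartheta_j$ be its projection on $\Theta_1$. The stage ends at the last index $J$ with $m_J\le\frac12\min_{\Theta_1}n_\delta$. Write $m=m_J$ and $\vartheta=\vartheta_J$.

The second stage uses a shift $\lambda$ and an extra sample size $N$. In Case II take $\lambda=0$ and $N=K/\delta$. In Case I take

$$
\lambda(\theta)=-\frac{\chi(\gamma/\varepsilon)}{I_0(\beta)}\Big\{\frac{(1+2\varepsilon)\kappa(\beta)}2\operatorname{arsinh}\frac\gamma\delta+K\arctan\frac\gamma\delta\Big\},\qquad N=\sup_\Theta I^*\lambda^2+\varepsilon\ell^2. \tag{3}
$$

Here $\chi$ is smooth, takes values in $[0,1]$, equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$.

Allocate further subjects by $\pi(\vartheta)$ and stop at $\tau=\lceil n_\delta(\vartheta)+N\rceil$. Report the interval of length $2\delta$ centred at

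$$
\frac1\tau\Big\{mH'\bar\theta_J+\sum_{i=m+1}^\tau\psi_i+\lambda(\vartheta)+U\Big\},\qquad \psi_i=H'\vartheta+H'V(\vartheta)z_i\{Y_i-\mu(\vartheta'z_i)\}. \tag{4}
$$

The independent variable $U$ removes lattice effects. Its density is proportional to $\{\sin(c_Ux/4)/x\}^4$ for a small fixed $c_U>0$. It is symmetric with finite variance, and its characteristic function vanishes outside $[-c_U,c_U]$.

### 3.2 Application to Logistic Models

First take the model of Chang and Park with two treatments and one regressor, $\operatorname{logit}\mu_k=\theta_k\xi$. This is (1) with $u=v=\xi$, $\gamma=(\theta_1-\theta_2)/2$ and $\beta=(\theta_1+\theta_2)/2$. The information matrix for $(\theta_1,\theta_2)$ is diagonal. Hence $\gamma$ and $\beta$ have the same asymptotic variance under every design, the same $n_\delta$, and the same Chang–Park stopping rule.

For both targets,

$$
d_{\beta,b}=w\xi^2\{2b-\xi\tanh(\beta\xi/2)\}.
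$$

Suppose that $\beta_0\ne0$ and that $\xi$ has a smooth positive density on a compact interval in $(0,\infty)$. The function $\xi\tanh(\beta_0\xi/2)$ has nonzero derivative, and $2b_0$ is its weighted median. So $d$ has exactly one zero, which is simple and interior, and (C2) holds with $D(\beta_0)>0$. **The minimax excess is therefore of order $\log^2(1/\delta)$ for the difference of the slopes and of order $1/\delta$ for their sum.**

For a numerical case, let $\xi$ equal 1 or 2 with equal probability, and let $\beta_0=\log2$. Then (C1) holds with $2b_0=6/5$, $a(1)=1$ and $a(2)=-25/72$. We obtain $I_0=97/225$, $D=13/135$ and $D^2/(4I_0^3)\approx0.029$.

Next take the covariate-adjusted model without interaction, $v=1$ and $u=(1,\xi)'$, in Case I. Let $\xi$ have a smooth positive density on a compact interval on which $\beta_0'u$ is nonconstant and of one sign. Then $d/w=1-2\mu+2b_0'u$ is strictly convex or strictly concave. The equation $E[awu]=0$ forces at least two sign changes. Thus $d$ has exactly two zeros, both simple and interior, and Theorem 1 applies.

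## 4. Discussion

Near equality of the treatments, first-order efficiency can be strengthened to an additive guarantee, but not to the bounded excess of the one-sample normal problem. The best guarantee depends strongly on the contrast, even between contrasts that the first-order theory cannot distinguish. This gives a minimax form to the remark of Chang and Park.

The results concern one treatment parameter and a scalar target. They do not cover unknown differences in both intercept and slope, and we have not found the constant in Theorem 2. The optimal allocation serves precision alone and is deterministic at some or all covariate values, so it does not satisfy the positivity condition of Chang and Park. Finally, the constant in the numerical example is small, and lower-order terms may dominate at practical values of $\delta$.

## Appendix A

The letters $c,C$ denote positive constants. All error bounds are uniform in the parameter, and those in Section A.2 are also uniform in the procedure.

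### A.1 Optimal designs near equality

Given allocation functions $\pi^+(\theta)$, put $\pi^-(\gamma,\beta)=1-\pi^+(-\gamma,\beta)$. Let $\pi(\theta)$ be $\pi^+(\theta)$ for $\gamma\ge0$ and $\pi^-(\theta)$ for $\gamma<0$. Zero is counted as positive throughout.

**Lemma 1.** *Under the conditions of either theorem, there are a closed ball $\Theta_1$ centred at $\theta_0$, and functions $\pi^+(\theta)$ and $q(\theta)$ on a neighbourhood of it, with the following properties. Write $s_A(\theta,\xi)=w(\theta'z)\{q(\theta)'z\}^2$.*

*(i) For smooth $f$, $E_{\pi^+(\vartheta)}f(\theta,z)$ is smooth in $(\vartheta,\theta)$. The matrix $M(\pi^+(\vartheta),\theta)$ is positive definite.*

*(ii) We have $H'q=1$, with $q=(1,\gamma b')'$ in Case I and $q=(\gamma b,q_1')'$ in Case II, where $b$ and $q_1$ are smooth in $\theta$. For $\gamma\ge0$, $I^*(\theta)=I(\pi^+(\theta),\theta)=E\max_As_A$.*

*(iii) We have $s_1-s_{-1}=2\gamma d_\beta+O(\gamma^2)$, where $E|d_\beta|=D(\beta)$. For either sign of $\gamma$,*
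$$I(\pi^\pm(\theta),\theta)=I_0(\beta)\pm\gamma D(\beta)+O(\gamma^2).$$

*(iv) Let $W$ indicate that the first coordinates of $\vartheta,\theta\in\Theta_1$ have different signs. Then*
$$
I^*(\theta)-I(\pi(\vartheta),\theta)=2D(\beta)|\gamma|W+O(|\vartheta-\theta|^2). \tag{5}
$$
*In Case I, also $M(\pi(\vartheta),\theta)=M(\pi(\theta),\theta)+O(|\vartheta-\theta|)$.*

**Proof of Lemma 1.** For $q$ of the form in (ii), $s_A=F(A\gamma)$, where
$$F(t)=w(\beta'u+tv)(y+tb'g)^2 .$$
In Case II, $y=q_1'u$ with $q_1$ now an unknown. The function $\tilde d=\{F(\gamma)-F(-\gamma)\}/(2\gamma)$ is smooth and equals $\dot wvy^2+2wyb'g$ at $\gamma=0$.

Parametrize designs near $(1+a)/2$ by a vector $\zeta$. Under (C1), $\zeta$ lists the values of $a$ at the zeros of $d$. Under (C2), it lists the points where $a$ changes sign. Solve for $b,\zeta$, and for $q_1$ in Case II, from

$$
\tilde d=0\ \text{ at these points},\qquad E_\pi[w(\theta'z)A(y+A\gamma b'g)g]=0. \tag{6}
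$$

In Case II, add the equations $h'q_1=1$ and $E_\pi[w(\theta'z)(q'z)u]\in\operatorname{span}(h)$. At $\gamma=0$, these involve only $q_1$ and form a nonsingular linear system.

The Jacobian of (6) in $(b,\zeta)$ at $\theta_0$ is also nonsingular. Under (C1), it is block diagonal, with blocks formed from nonzero multiples of the independent vectors $yg$. Under (C2), eliminating $\zeta$ leaves the positive definite matrix
$$\sum_i\big[4f_\xi\,w^2y^2gg'/|\partial_\xi d|\big](\zeta_i),$$
where $f_\xi$ is the covariate density. The implicit function theorem gives a smooth solution.

At some zero of $d$ we have $v\neq0$, and there the treatment is randomized or jumps. Hence no nontrivial linear combination of $Av$ and $u$ vanishes almost surely. This proves (i).

The expectation equations say that $Mq$ is proportional to $H$, so $q$ attains the minimum in (2). By continuity, $\pi^+$ assigns $A=\operatorname{sign}\tilde d$ wherever $\tilde d\ne0$. For $\gamma\ge0$ and any $\pi$, it follows that
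$$I(\pi,\theta)\le E_\pi s_A\le E\max_As_A=I(\pi^+(\theta),\theta).$$
This proves (ii).

At $\gamma=0$, (6) is the optimality condition for $D(\beta)$. Take $d_\beta=d_{\beta,b(0,\beta)}$ and expand $F$ to obtain (iii). In Case II, the change in $q_1$ affects $Ewy^2$ only by $O(\gamma^2)$, since $q_1(0,\beta)$ is a minimizer. The statement for $\pi^-$ follows from the symmetry $(A,\gamma)\mapsto(-A,-\gamma)$.

For (iv), the gradient of $\vartheta\mapsto I(\pi^\pm(\vartheta),\theta)$ at $\vartheta=\theta$ vanishes when $\pm\gamma\ge0$, by optimality. It is therefore $O(|\gamma|)$ otherwise. Since $|\gamma|\le|\vartheta-\theta|$ when $W=1$, Taylor's formula and (iii) give (5). In Case I at $\gamma=0$, (6) shows that both designs have information matrix $\operatorname{diag}(I_0,Ewuu')$. This gives the last assertion. ∎

Shrink $\Theta_1$ so that $D(\beta)>0$ and $I^*(\theta)\ge I_0(\beta)$ on it. Define the concave function $G(x)=2\Phi(\delta\sqrt x)-1$. Its tangent at $T$ is

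$$
G_1(x)=c_0+c_1x/T,\qquad c_1=C_\alpha\phi(C_\alpha),\qquad c_0=1-\alpha-c_1>0.
$$

### A.2 Lower bounds

In this subsection, evaluate $b$ and $q_1$ at $(|\gamma|,\beta)$ in the definition of $q$. By symmetry, $E\max_As_A=I^*$ and the first formula of Lemma 1(iii) then hold for both signs of $\gamma$.

We use curves with $\dot\theta(t)=q(\theta(t))$, along which $H'\theta(t)=H'\theta(0)+t$.

In Case I, start at an interior point $(0,\beta)$ of $\Theta$. The curve has the form $(t,\beta(|t|))$ with $\dot\beta(0)=0$. It is twice continuously differentiable, and smooth up to 0 on each side.

In Case II, start at $(\delta,\beta_0)$ or $(-\delta,\beta_0)$. The two curves are smooth mirror images, and $|\gamma(t)|\asymp\delta$ because $\dot\gamma=\gamma b$.

Let $\Psi$ be smooth and even, with $\Psi''\ge c$ and bounded derivatives of orders 2, 3 and 4. Put $\rho=e^{-\Psi}/\int e^{-\Psi}$ and $\mathcal I=\int\Psi''\rho$. Give $t$ a prior density proportional to $\rho(\ell t)$ on $|t|\le r=\ell^{-1/4}$. Probabilities and expectations without subscripts include this prior.

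Continue the allocation arbitrarily after $\tau$, and define the information lost on subject $i$ by

$$
\Gamma_i=\max_As_A(\theta(t),\xi_i)-s_{A_i}(\theta(t),\xi_i)\ge0 .
$$

**Lemma 2.** *There is $\eta>0$ such that every valid procedure with $E\tau<\infty$ satisfies*

$$
E\big[I^*(\theta(t))\{\tau-n_\delta(\theta(t))\}\big]\ \ge\ \sum_{i\le\eta T}E\Gamma_i-(\mathcal I+o(1))\ell^2 . \tag{7}
$$

**Proof of Lemma 2.** Let $\mathcal L_n(t)$ be the log likelihood of the first $n$ responses along the curve. Allocation and stopping contribute no factor depending on $t$. Hence minus the second derivative of the log posterior is
$$\mathcal K(t)=-\mathcal L_\tau''(t)+\ell^2\Psi''(\ell t),$$
where
$$
-\mathcal L_n''(t)=\sum_{i\le n}\big[s_{A_i}(\theta(t),\xi_i)-\{Y_i-\mu(\theta(t)'z_i)\}\ddot\theta(t)'z_i\big].
$$
Optional stopping gives

$$
E\mathcal K(t)=E[\tau I^*(\theta(t))]-E\sum_{i\le\tau}\Gamma_i+(\mathcal I+o(1))\ell^2. \tag{8}
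$$

Under every $\theta(t)$, the increments of $-\mathcal L_n''(0)$ are bounded and have conditional mean $I_0+o(1)$, whatever the design. Let $\mathcal G=\{-\mathcal L_\tau''(0)\ge I_0\tau/2\}$. Azuma's inequality gives $P(\tau=n,\mathcal G^c)\le e^{-cn}$, so $E[\tau;\mathcal G^c]=O(1)$.

We always have $-C\tau\le\mathcal K\le C(\tau+\ell^2)$. On $\mathcal G$ we have $\mathcal K\ge c\tau$ throughout $[-r,r]$, since $\mathcal L_\tau''$ is $C\tau$-Lipschitz and $r\to0$.

Let $\mathcal B$ be the event that $\{|t|>r/2\}$ has posterior probability above $\delta^2$. The prior probability of this set is $O(e^{-c\ell^{3/2}})$, so $P(\mathcal B)=O(\delta^4)$.

Let $P^*$ be the largest posterior probability of an interval of length $2\delta$, and let $\bar{\mathcal K}$ be the posterior mean of $\mathcal K$. Validity gives $EP^*\ge1-\alpha$. We bound $P^*$ outside $\mathcal B$ in three ranges of $\tau$.

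*Small samples: $\tau\le\eta T$.* From any point of $[-r/2,r/2]$, move a distance $x\le r/2$ in a direction in which the log posterior has nonnegative derivative. The density falls by at most a factor $e^{-C\eta Tx^2}$. Since it integrates to 1, it is at most $C\sqrt{\eta T}$ at the starting point. Thus $P^*\le C\sqrt\eta+\delta^2\le c_0/2$ for small $\eta$, and
$$P^*\le G_1(\bar{\mathcal K})-c_0/2+C\tau1_{\mathcal G^c}/T.$$

*Large samples: $\tau\ge T/\eta$, on $\mathcal G$.* Here $P^*\le1\le G_1(\bar{\mathcal K})$ if $\eta$ is small. Fix such an $\eta$.

*Intermediate samples, on $\mathcal G$.* Now $\mathcal K\asymp\delta^{-2}$. The posterior has Gaussian tails on the scale $\delta$ about its mode $\hat t$. Outside $\mathcal B$, this implies $|\hat t|\le3r/4$.

In the variable $x=(t-\hat t)/\delta$, the log posterior minus its maximum is at most $-cx^2$ and equals
$$
-\tfrac12a_2x^2+\delta a_3x^3+O\big(\delta^2x^4+\delta(|x|-|\hat t|/\delta)_+^3\big).
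$$
Here $a_2=\delta^2\mathcal K(\hat t)\asymp1$ and $a_3=O(1)$. The last error term allows for a jump of the third derivative at $t=0$.

Expanding the exponential shows that the density of $x$ is within $O(e_*)$ in $L^1$ of the $N(0,1/a_2)$ density multiplied by $1+\delta a_3x^3$, where
$$e_*=\delta^2+\delta\exp(-c\hat t^2/\delta^2).$$
The cubic term is odd. So this signed density gives $[x_0-1,x_0+1]$ mass at most
$$
G(\mathcal K(\hat t))-c\min(x_0^2,1)+C\delta\min(|x_0|,1)\le G(\mathcal K(\hat t))+C\delta^2 .
$$

Taylor's formula also gives
$$\delta^2\mathcal K(t)=a_2-6\delta a_3x+O\big(\delta^2x^2+\delta(|x|-|\hat t|/\delta)_+\big).$$
The posterior mean of $x$ is $O(\delta)$, so $\delta^2\bar{\mathcal K}=a_2+O(e_*)$. Since $G\le G_1$, we obtain $P^*\le G_1(\bar{\mathcal K})+Ce_*$.

In this range, the posterior puts mass at least $c$ on $|t-\hat t|\le\delta$. The expectation of $\exp(-c\hat t^2/\delta^2)$ over this range is therefore at most $CE\exp\{-ct^2/(2\delta^2)\}=O(\delta\ell)$. Hence $e_*$ contributes $O(\delta^2\ell)$.

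The omitted events have probability $O(\delta^4)$, and on them $G_1(\bar{\mathcal K})\ge-C\tau1_{\mathcal G^c}/T$. Taking expectations yields

$$
1-\alpha\le G_1(E\mathcal K(t))-\tfrac12c_0P(\tau\le\eta T)+O(\delta^2\ell). \tag{9}
$$

Thus $E\mathcal K(t)\ge T+cTP(\tau\le\eta T)-O(\ell)$. Since $\Gamma_i\le C|\gamma(t)|=o(1)$, we also have
$$E\sum_{i\le\tau}\Gamma_i\ge\sum_{i\le\eta T}E\Gamma_i-o(T)P(\tau\le\eta T).$$
Substitution in (8) proves (7). ∎

By (9), a shortfall $\varsigma$ in coverage lowers the right side of (7) by $T\varsigma/c_1$. This gives the coverage assertion of Remark 2.

**Proof of the lower bounds in Theorems 1 and 2.** We may assume that $\sup_\Theta E_\theta\tau<\infty$. Lemma 1(iii) gives
$$\Gamma_i=2\{-A_i\gamma d_\beta(\xi_i)\}_++O(\gamma^2).$$
Let $\mathrm{TV}_i$ be the total variation distance between the laws of the history before subject $i$ under $(\gamma,\beta)$ and $(-\gamma,\beta)$. Given $\xi_i$, the choice of $A_i$ is a test between these laws. Its two error probabilities sum to at least $1-\mathrm{TV}_i$. Therefore

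$$
E_{(\gamma,\beta)}\Gamma_i+E_{(-\gamma,\beta)}\Gamma_i\ge2|\gamma|D(\beta)(1-\mathrm{TV}_i)-C\gamma^2. \tag{10}
$$

In Case II, the Kullback–Leibler divergence between the two laws is at most $Ci\gamma^2=O(1)$ for $i\le\eta T$. The Bretagnolle–Huber inequality, $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, makes the right side of (10) at least $c\delta$. Adding (7) for the two mirror curves gives
$$R_\delta\ge c\delta T-O(\ell^2).$$
This is the lower bound of Theorem 2.

In Case I, take $\gamma=t=x/\sqrt i$, with $x>0$ bounded and $\ell^3\le i\le\eta T$. The increments of the log likelihood ratio are $O(|\gamma|)$. Under any design, their conditional mean is $2\gamma^2I_0+O(|\gamma|^3)$ and their conditional variance is $4\gamma^2I_0+O(|\gamma|^3)$. By the martingale central limit theorem, uniformly,
$$1-\mathrm{TV}_i\to2\Phi(-x\sqrt{I_0}).$$

The prior density at these points is $(1+o(1))\ell\rho(0)$. Integrate (10) over $0<x\le x_1$, use $\Gamma_i\ge0$ elsewhere, and let $x_1\to\infty$ after $\delta\to0$. Uniformly in this range of $i$,
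$$
E\Gamma_i\ge\frac{\ell\rho(0)}i\Big\{4D\int_0^\infty x\Phi(-x\sqrt{I_0})\,dx-o(1)\Big\}=\frac{\ell\rho(0)}i\{\kappa-o(1)\}.
$$
The sum of $1/i$ over the range is $(2+o(1))\ell$. So the right side of (7) is at least $\{2\kappa\rho(0)-\mathcal I-o(1)\}\ell^2$.

Choose $\Psi(x)=\frac\kappa2\sqrt{x^2+\varepsilon^2}+\varepsilon x^2$. As $\varepsilon\to0$, we have $\rho(0)\to\kappa/4$ and $\mathcal I=\int(\Psi')^2\rho\to\kappa^2/4$. Since $I^*(\theta(t))=I_0+o(1)$, it follows that
$$\liminf_{\delta\to0}R_\delta/\ell^2\ge\kappa^2/(4I_0).$$
Taking the supremum over starting points gives $C^*$. ∎

### A.3 Expansions for the first stage

From now on, constants may depend on $\varepsilon$. Say that a smooth function has *size $L$* if each derivative of order $j\ge1$ is bounded by $C_jL(1+|x|)^{C_j}$.

**Lemma 3.** *Let $\tilde\theta$ be the corrected estimate from $k$ subjects allocated by a fixed design $\pi^\pm(\vartheta)$. Let $M$ be the information matrix of this design at $\theta\in\Theta$. Then $X=\sqrt k(\tilde\theta-\theta)$ has bounded moments of every order. For $F$ of size $L$,*
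$$
EF(X)=EF(Z)+k^{-1/2}E[\mathcal CF(Z)]+O(L/k),\qquad Z\sim N(0,M^{-1}).
$$
*Here $\mathcal C$ is a linear combination of third-order derivatives. For each sign, its coefficients are smooth in $(\vartheta,\theta)$.*

**Proof of Lemma 3.** Put
$$\Xi_1=k^{-1/2}\sum z_i\{Y_i-\mu(\theta'z_i)\},\qquad \Xi_2=k^{-1/2}\sum\{w(\theta'z_i)z_iz_i'-M\}.$$
Then $\Xi=(\Xi_1,\Xi_2)$ is a normalized sum of bounded, centred, independent and identically distributed vectors.

Outside an event of probability $O(e^{-ck})$, the log likelihood is $ck$-strongly concave on $\Theta_1$, its maximizer $\hat\theta$ is interior, and $\sqrt k|\hat\theta-\theta|\le C|\Xi_1|$. Expanding the likelihood equation gives
$$\sqrt k(\hat\theta-\theta)=M^{-1}\Xi_1+k^{-1/2}Q(\Xi)+O(k^{-1})$$
in every moment norm, where
$$
Q(\Xi)=-M^{-1}\Xi_2M^{-1}\Xi_1-\tfrac12M^{-1}E_\pi[\dot w(\theta'z)(z'M^{-1}\Xi_1)^2z].
$$
The last expectation is over $z$ only. Since $\Xi_1$ and $\Xi_2$ are uncorrelated, the bias correction replaces $Q$ by $Q-EQ$, with an error of the same order. This proves the moment bounds and gives
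$$
EF(X)=EF(M^{-1}\Xi_1)+k^{-1/2}E[(Q-EQ)'\nabla F(M^{-1}\Xi_1)]+O(L/k).
$$

Let $\Xi^*$ be centred Gaussian with the covariance of $\Xi$. For $f$ of size $L$, Lindeberg's replacement of one summand at a time gives $Ef(\Xi)=Ef(\Xi^*)+O(Lk^{-1/2})$. Now keep the third-order Taylor term in each replacement, and apply this first estimate to $\nabla^3f$. This gives
$$
Ef(\Xi)=Ef(\Xi^*)+(6\sqrt k)^{-1}E[\mathsf m_3\cdot\nabla^3f(\Xi^*)]+O(L/k),
$$
where $\mathsf m_3$ is the third moment tensor of a summand.

Use the second estimate for the first term of $EF(X)$, and the first estimate for the second term. Two Gaussian integrations by parts turn the centred quadratic $Q-EQ$ into two further derivatives of $F$. The coefficients are smooth by Lemma 1(i). ∎

The batch sizes do not depend on $\delta$, so we may regard the batches as continuing indefinitely. We have $k_j\asymp m_j\asymp1+m_{j-1}$, $m\asymp\delta^{-2}$ and $J=O(\ell)$.

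Put $S_j=m_j(\bar\theta_j-\theta)$. By Lemma 3 and Minkowski's inequality, all moments of $S_j/\sqrt{m_j}$ are bounded. Let $W_j$ be the event that the first coordinate of $\vartheta_j$ has the wrong sign. Projection on $\Theta_1$ preserves that sign, so for every $\nu>0$,

$$
P(W_j)\le C_\nu(1+m_j\gamma^2)^{-\nu}. \tag{11}
$$

Write
$$\omega=\frac{\delta^2}{\delta^2+\gamma^2},\qquad \Lambda=2D(\beta)|\gamma|\sum_{j\le J}k_jP(W_{j-1}),\qquad Z\sim N(0,V(\theta)).$$

**Lemma 4.** *(i) Let $F$ have size $L$. In Case II, assume also that $F(x)$ depends only on $H'x$. Then*
$$EF(S_j/\sqrt{m_j})=EF(Z)+O(L/\sqrt{m_j}).$$

*(ii) In Case I, if $f$ is even and has bounded derivatives of all orders, then*
$$
Ef(H'S_J/\sqrt m)=Ef(H'Z)+\frac{\Lambda}{2mI^{*2}}Ef''(H'Z)+O(\delta^2\ell+\delta\omega).
$$

*(iii) In Case I,*
$$\Lambda\le\frac{(1+2\varepsilon)\kappa(\beta)}{\sqrt{\gamma^2+\delta^2}}+\frac{C\omega}\delta+C.$$

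**Proof of Lemma 4.** (i) Define
$$F_i(s)=EF\big((s+\sqrt{m_j-m_i}\,Z)/\sqrt{m_j}\big).$$
The required difference is the sum over $i\le j$ of $EF_i(S_i)-EF_{i-1}(S_{i-1})$. Apply Lemma 3 conditionally to batch $i$.

The expected remainder is $O(L/\sqrt{k_im_j})$, and the third-order term is $O(Lk_im_j^{-3/2})$. By Lemma 1(iv), the relevant covariance differs from that of $Z$ by $O(|\vartheta_{i-1}-\theta|)$. Changing it costs $O(L\sqrt{k_i}/m_j)$. Each of the three bounds sums to $O(L/\sqrt{m_j})$.

(ii) Use the same decomposition with
$$f_i(x)=Ef\big(x+\sqrt{1-m_i/m}\,H'Z\big),\qquad x_i=H'S_i/\sqrt m .$$
Each $f_i$ is even, so $|f_i'(x)|\le C|x|$. The function to which Lemma 3 is applied thus has size $\sqrt{k_i/m}\,|x_{i-1}|+k_i/m$, whose expectation is $O(k_i/m)$. The remainders total $O(J/m)=O(\delta^2\ell)$.

By (5), the Gaussian variance for batch $i$ is $1/I^*+e_i$, where
$$e_i=2D|\gamma|1_{W_{i-1}}/I^{*2}+O(|\vartheta_{i-1}-\theta|^2).$$
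Changing this variance contributes
$$\frac{k_i}{2m}E[e_if_{i-1}''(x_{i-1})]+O(1/m).$$
The second part of $e_i$ contributes $O(1/m)$. For the first part, evenness gives
$$f_{i-1}''(x_{i-1})=Ef''(H'Z)+O(x_{i-1}^2+m_{i-1}/m).$$
This yields the stated term in $\Lambda$. By Cauchy–Schwarz and (11), the total error in this substitution is at most
$$
C|\gamma|m^{-2}\sum_{i\le J}k_im_{i-1}P(W_{i-1})^{1/2}\le C|\gamma|\min(1,m^{-2}\gamma^{-4})\le C\delta\omega .
$$

The third-order term for batch $i$ is
$$
k_im^{-3/2}\big\{c_3(\theta)Ef_{i-1}'''(x_{i-1})+O\big(m_i^{-1/2}+P(W_{i-1})\big)\big\},
$$
where $c_3(\theta)$ is bounded and nonrandom. Since $f_{i-1}'''$ is odd, part (i) gives $Ef_{i-1}'''(x_{i-1})=O(\delta)$. Also, (11) gives
$$\sum_{i\le J}k_iP(W_{i-1})\le C\min(m,\gamma^{-2}).$$
These terms therefore total $O(\delta^2+\delta\omega)$.

(iii) By (i), $P(W_j)-\Phi(-|\gamma|\sqrt{m_jI^*})\to0$ as $j\to\infty$, uniformly in $\theta$. Use this where $m_j\gamma^2$ lies in a compact subset of $(0,\infty)$, and use (11) elsewhere. For $x\in(m_{j-1},m_j]$ we have $m_{j-1}\ge(x-1)/(1+\varepsilon)$. Hence, as $\gamma\to0$,
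$$
\gamma^2\sum_{j\ge1}k_jP(W_{j-1})\le\int_0^\infty\Phi\Big(-\sqrt{\frac{I_0x}{1+\varepsilon}}\Big)dx+o(1)=\frac{1+\varepsilon}{2I_0}+o(1).
$$
So $\Lambda\le(1+2\varepsilon)\kappa/|\gamma|$ when $|\gamma|$ is below a fixed threshold, and $\Lambda\le C$ above it.

For $|\gamma|\ge\delta$, replacing $1/|\gamma|$ by $(\gamma^2+\delta^2)^{-1/2}$ costs $O(\omega/\delta)$. For $|\gamma|<\delta$, use $\Lambda\le C|\gamma|m\le C\omega/\delta$. ∎

### A.4 Upper bounds

**Proof of the upper bound in Theorem 1.** Constants may now depend on $K$, except those multiplying $\omega$ or $1_{W_J}$. The latter are free of $K$ once $\delta$ is small.

Put $X=S_J/\sqrt m$, $\Delta=\vartheta-\theta$ and $k=\tau-m\asymp T$. We have $\Delta=X/\sqrt m$ outside an event whose probability is smaller than any power of $\delta$. That event can be ignored. Extend $\kappa$ and $1/I_0$ to smooth functions of compact support, so that $\lambda$ is defined everywhere.

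*Step 1: the second stage.* Given the first stage, the variables $\psi_i-H'\theta$ are bounded, independent and identically distributed. Denote their mean, variance and third central moment by $e$, $\sigma^2$ and $\mu_3$. Then $\sigma^2\ge c$.

Expand the logarithm of the characteristic function of their standardized sum. For $|t|\le c\sqrt k$, this characteristic function equals
$$e^{-t^2/2}\Big\{1+\frac{\mu_3(it)^3}{6\sigma^3\sqrt k}\Big\}+O\big(k^{-1}(t^4+t^6)e^{-t^2/4}\big).$$
The characteristic function of $U/(\sigma\sqrt k)$ is $1+O(t^2/k)$, and it vanishes outside this range when $c_U$ is small. Fourier inversion gives, conditionally and uniformly in $x$,

$$
P\Big(\frac{\sum(\psi_i-E\psi_i)+U}{\sigma\sqrt k}\le x\Big)=\Phi(x)+\frac{\mu_3(1-x^2)\phi(x)}{6\sigma^3\sqrt k}+O(\delta^2). \tag{12}
$$

By (4), the conditional coverage is the increment of (12) over $[-a_*-x_*,\,a_*-x_*]$, where
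$$
a_*=\frac{\delta\tau}{\sigma\sqrt k},\qquad x_*=\frac{\sqrt m\,H'X+ke+\lambda(\vartheta)}{\sigma\sqrt k}.
$$
The normal part of this increment is even in $x_*$, and the skewness part is odd.

*Step 2: terms of order $\delta$.* Let $n=n_\delta(\theta)+N$. By Taylor's formula and Lemma 1, there are nonrandom linear forms $L_1,L_2$, a quadratic form $Q_1$ and a number $\mu_3^0$ such that

$$
\begin{aligned}
e&=Q_1(\Delta)+O(|\Delta|^3+|\Delta|^21_{W_J}),\\
\sigma^2&=1/I^*+L_1(\Delta)+O(|\Delta|^2+|\Delta|1_{W_J}),\\
\mu_3&=\mu_3^0+O(|\Delta|+1_{W_J}),\\
\tau/n&=1+L_2(\Delta)+O(\delta^2+|\Delta|^2+|\Delta|1_{W_J}).
\end{aligned} \tag{13}
$$

Define
$$
f(x)=\Phi\Big(\frac{\delta n-\sqrt m\,x}{\sqrt{(n-m)/I^*}}\Big)-\Phi\Big(\frac{-\delta n-\sqrt m\,x}{\sqrt{(n-m)/I^*}}\Big).
$$
This function is even, decreases in $|x|$, and has uniformly bounded derivatives.

Expand the conditional coverage about $f(H'X+\lambda(\vartheta)/\sqrt m)$, using (13) and $\lambda=O(\ell)$. The leading change in $a_*$ is $\delta$ times a linear form in $X$, and it multiplies an even function. The leading change in $x_*$ is $\delta$ times a quadratic form, and it multiplies an odd function. The leading skewness term is also odd. Thus the conditional coverage is
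$$
f\big(H'X+\lambda(\vartheta)/\sqrt m\big)+\delta F_o(X)+O\big((\delta^2\ell+\delta1_{W_J})(1+|X|)^C\big),
$$
where $F_o$ is odd and of size 1. Lemma 4(i) gives $EF_o(X)=O(\delta)$. By Cauchy–Schwarz and (11), the remainder has expectation $O(\delta^2\ell+\delta\omega)$.

*Step 3: the shift.* The function $x\mapsto\lambda(\theta+x/\sqrt m)$ has bounded derivatives of every positive order. In particular,
$$\lambda(\vartheta)^2=\lambda(\theta)^2+O\big(\ell(1+|X|)^2\big).$$
Expand $f$ to second order in the shift. Apply Lemma 4(ii) to the first term and Lemma 4(i) to the other two. With $Z_0=H'Z\sim N(0,1/I^*)$, the coverage is

$$
Ef(Z_0)+\frac{\Lambda+I^{*2}\lambda(\theta)^2}{2mI^{*2}}Ef''(Z_0)+\frac{E[\lambda(\gamma+Z_0/\sqrt m,\beta)f'(Z_0)]}{\sqrt m}+O(\delta^2\ell+\delta\omega). \tag{14}
$$

In the third term, we fixed $\beta$ at a cost of $O(\delta^2\ell)$, using $\partial_\beta\lambda=O(\ell)$.

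Convolution of normal distributions gives
$$
Ef(Z_0)=G(T+NI^*)=1-\alpha+\frac{c_1NI^*}T+O(\delta^4\ell^4),
$$
$$
\frac{Ef''(Z_0)}m=-\frac{2c_1I^{*2}}T\{1+O(\delta^2\ell^2)\}.
$$

Next, $Ef'(Z_0)=0$, $-Z_0f'(Z_0)\ge0$, and $E[Z_0f'(Z_0)]=Ef''(Z_0)/I^*$. The third term of (14) therefore equals

$$
\frac{2c_1I^*}T\{1+O(\delta^2\ell^2)\}\,E[-\partial_\gamma\lambda(\gamma+\delta\Upsilon,\beta)]. \tag{15}
$$

Here $\Upsilon=sZ_1/(\delta\sqrt m)$, where $s$ is uniform on $[0,1]$ and, independently, $Z_1$ has the law of $Z_0$ reweighted by $-Z_0f'(Z_0)$. All moments of $\Upsilon$ are bounded. From (3),
$$
-2I_0\,\partial_\gamma\lambda=\frac{(1+2\varepsilon)\kappa}{\sqrt{\gamma^2+\delta^2}}+\frac{2K\delta}{\gamma^2+\delta^2}+O(\ell).
$$

The mean value theorem and the inequality $1+(x+y)^2\le2(1+x^2)(1+y^2)$ give
$$
E\frac1{\sqrt{1+(x+\Upsilon)^2}}\ge\frac1{\sqrt{1+x^2}}-\frac C{1+x^2},\qquad E\frac1{1+(x+\Upsilon)^2}\ge\frac c{1+x^2}.
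$$
Apply these with $x=\gamma/\delta$ and use $I^*\ge I_0$. Then (15) is at least
$$
\frac{c_1}T\Big\{\frac{(1+2\varepsilon)\kappa}{\sqrt{\gamma^2+\delta^2}}+(cK-C)\frac\omega\delta-O(\ell)\Big\}.
$$

*Step 4: conclusion.* The first term in these braces cancels the main term in Lemma 4(iii). So (14) is at least
$$
1-\alpha+\frac{c_1}T\Big\{I^*\big(N-I^*\lambda(\theta)^2\big)+(cK-C)\frac\omega\delta-O(\ell)\Big\}.
$$
Choose $K$ with $cK\ge C$. Since $N-I^*\lambda^2\ge\varepsilon\ell^2$, the procedure is valid on $\Theta$ for all small $\delta$.

To bound the sample size, take the sign $\pm$ to be that of the true $\gamma$. Then
$$n_\delta(\vartheta)\le T/I(\pi^\pm(\vartheta),\vartheta).$$
The right side is smooth in $\vartheta$ and equals $n_\delta(\theta)$ at $\vartheta=\theta$. Lemma 4(i) gives $E\Delta=O(\delta^2)$, and we also have $E|\Delta|^2=O(\delta^2)$. Hence
$$E_\theta\tau\le n_\delta(\theta)+N+O(1).$$

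Where $\lambda\neq0$, we have $|\gamma|\le2\varepsilon$ and $|\operatorname{arsinh}(\gamma/\delta)|\le\ell+O(1)$. By (3) and Lemma 1(iii),
$$\limsup_{\varepsilon\to0}\ \limsup_{\delta\to0}\ N/\ell^2\le C^* .$$
This completes the proof of Theorem 1. ∎

If $|\gamma|$ is bounded away from zero, then $\Lambda=O(1)$ and $\omega=O(\delta^2)$. In that case, (14) gives validity with $\lambda=0$ and $N$ a large multiple of $\ell$. This proves Remark 1.

**Proof of the upper bound in Theorem 2.** Now $\lambda=0$ and $N=K/\delta$. Step 1 and the expansions (13) still hold. They show that the conditional coverage is
$$f(H'X)+O\big(\delta(1+|X|)^C\big),$$
with a constant free of $K$ when $K\delta\le1$. By Lemma 4(i), the coverage is
$$G(T+NI^*)+O(\delta)\ge1-\alpha+(cK-C)\delta .$$
The procedure is therefore valid for large fixed $K$ and all small $\delta$. Finally, $1/I^*$ is Lipschitz on $\Theta_1$, so
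$$E_\theta\tau-n_\delta(\theta)\le N+1+CT\,E|\Delta|=O(1/\delta).$$
This completes the proof of Theorem 2. ∎

## References

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics* 9, 1301–1309.

Chang, Y.-c. I. and E. Park (2011). Sequential estimation for covariate-adjusted response-adaptive designs. arXiv:1106.3814.

Chow, Y. S. and H. Robbins (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Annals of Mathematical Statistics* 36, 457–462.

Cordeiro, G. M. and P. McCullagh (1991). Bias correction in generalized linear models. *Journal of the Royal Statistical Society B* 53, 629–643.

Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. *Theory of Probability and Its Applications* 25, 552–568.

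Li, J. and D. Simchi-Levi (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.

Li, J., D. Simchi-Levi, and Y. Zhao (2024). Optimal adaptive experimental design for estimating treatment effect. arXiv:2410.05552.

Loudon, R. (1959). One-dimensional hydrogen atom. *American Journal of Physics* 27, 649–655.

Peng, C. and J. Cheng (2026). Beyond KL divergence in sequential experiment design. arXiv:2612.34882.

Simons, G. (1968). On the cost of not knowing the variance when making a fixed-width confidence interval for the mean. *Annals of Mathematical Statistics* 39, 1946–1952.

Vogel, W. (1960). An asymptotic minimax theorem for the two armed bandit problem. *Annals of Mathematical Statistics* 31, 444–451.

Woodroofe, M. (1977). Second order approximations for sequential point and interval estimation. *Annals of Statistics* 5, 984–995.

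Woodroofe, M. (1986). Asymptotic optimality in sequential interval estimation. *Advances in Applied Mathematics* 7, 70–79.

Zhang, L.-X., F. Hu, S. H. Cheung, and W. S. Chan (2007). Asymptotic properties of covariate-adjusted response-adaptive designs. *Annals of Statistics* 35, 1166–1182.
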